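# Learning Integer Lattices with an Asymptotically Optimal Number of Mistakes

Claude

*Autonomous unpublished manuscript*

**Abstract.** On-line learning of a hidden lattice of $\mathbf Z^k$, $k\ge2$, is studied for instances with components of absolute value at most $n$. Helmbold, Sloan, and Warmuth obtained the mistake bound $k+\lfloor k\log(n\sqrt k)\rfloor$ and a lower bound of about $k\ln n/\ln\ln n$. Here an efficient algorithm is given that makes at most $k+4+\lfloor(k-1)\log(n\sqrt k)\rfloor$ mistakes. No algorithm can improve on this by more than an additive $O(k)$, or by more than $O(\log^2k)$ when $k$ and $n$ are powers of two. The VC dimension of the class is also determined asymptotically, uniformly in $k$ and $n$. It is smaller than the optimal mistake bound by a factor of order $\log\log(n\sqrt k)$.

**Key words.** integer lattices, on-line learning, mistake bounds, VC dimension, Smith normal form

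**AMS subject classifications.** 68Q32, 11H06, 20K01

## 1. Introduction.

An integer lattice is a subgroup of $\mathbf Z^k$, of any rank. Let $\mathcal L^k(n)$ be the class of these lattices restricted to the box $\{-n,\dots,n\}^k$, and put $R=n\sqrt k$. Throughout, $\log$ has base two and $\ln$ is the natural logarithm.

Helmbold, Sloan, and Warmuth [4] proved that $\mathcal L^k(n)$ can be learned efficiently with at most $k+\lfloor k\log R\rfloor$ mistakes. Their lower bounds have size $(1+o(1))k\ln n/\ln\ln n$. For $k=1$ they matched this with a halving algorithm. For $k\ge2$ a gap remained: a factor of order $\log\log n$ when $k$ is fixed, and of order $\log k$ when $n$ is fixed. We know of no later improvement to the upper bound.

This paper closes the gap by improving both sides. The main result (Theorem 5.4) is a polynomial-time algorithm that is not told $n$ and, for every $k\ge2$, makes at most

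$$k+\big\lfloor (k-1)\log R+\min\{4,\log R\}\big\rfloor$$

mistakes. This bound is never larger than that of [4], and the coefficient of $\log R$ drops from $k$ to $k-1$. An adversary argument (Theorem 4.3) shows that $k-1$ is the right coefficient. Together they give, for all $k\ge2$ and $n\ge1$,

$$opt(\mathcal L^k(n))=(k-1)\log(n\sqrt k)+O(k)$$

with an absolute implied constant, where $opt$ denotes the optimal mistake bound. When $k$ and $n$ are powers of two, the upper and lower bounds differ by only $O(\log^2k)$.

Finding tight bounds on the VC dimension of $\mathcal L^k(n)$ was posed as an open problem in [4]. An upper bound $O(k\log R/\log\log R)$ follows from work on sparse solutions of linear Diophantine equations by Aliev, Averkov, De Loera, and Oertel [1] and by Dubey and Liu [3]. The block diagonal examples of [4] and [3] match it when $n$ is large compared with $k$, but for fixed $n$ they have only $O(k)$ points. We supply the missing construction and show that the VC dimension is $(1+o(1))k\ln R/\ln\ln R$ however $R$ tends to infinity.

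## 2. Methods and outline.

We use the mistake-bound model of Littlestone [7]. In each trial a deterministic learner receives an instance, predicts whether it belongs to the target concept, and is then told the answer. A wrong "+" is a *false positive* and a wrong "−" is a *false negative*. The least worst-case number of mistakes achievable on a class $C$ is $opt(C)$, also called the Littlestone dimension. A set is *shattered* if each of its subsets is cut out by some concept, and $\mathrm{VCdim}(C)$ is the largest size of a shattered set.

We write $\langle U\rangle$ for the subgroup generated by $U$, $\|x\|$ for the Euclidean norm, and $v_p(m)$ for the exponent of the prime $p$ in $m$.

**2.1. The closure algorithm.** The algorithm of [4] predicts "+" exactly on the lattice $L$ generated by the positive examples seen so far. Each mistake either raises the rank of $L$ or divides its determinant by at least two, and Hadamard's inequality then gives the mistake bound. Hemkemeier and Vallentin [5] prove a similar bound for chains of lattices. We reuse this determinant count. It cannot suffice alone, because no learner that avoids false positives improves on the bound of [4] in general (see the end of §4).

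**2.2. Example: The use of a false positive.** Suppose the target is a lattice of $\mathbf Z$ known to contain $2^e$. The closure algorithm can be made to err on each of $2^{e-1},\dots,2,1$. Consider instead a learner that, knowing $2^j$ to be positive, predicts "+" on all multiples of $2^{j-1}$. A false negative now lowers $j$ by at least two, while a false positive shows that the target is exactly $2^j\mathbf Z$. About half of the $e$ mistakes are saved, at the price of one false positive.

**2.3. The new algorithm.** In higher dimensions, the integer points in the span of $L$, taken modulo $L$, form a finite abelian group. Our algorithm applies the device above to the two largest cyclic summands of this group. Half of the cost of each is saved, and the two halves remove one term $\log R$ from the bound.

Only elements of order 2 or 3 need special treatment, since adjoining any other nonzero element already divides the determinant by at least four. One difficulty is that the group grows whenever the rank of $L$ does. The algorithm selects two of the rank increases on-line and risks false positives only on their account. This keeps the total number of false positives at four.

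**2.4. Outline of the paper.** Section 3 determines the VC dimension, §4 gives the adversary, and §5 presents and analyzes the algorithm. The proofs in these three sections are independent of one another. Section 6 treats cosets, abelian groups, and commutative languages, and §7 concludes. The implementation is described in the Appendix.

## 3. VC dimension of integer lattices.

A finite set $U$ is shattered by lattices if and only if no $u\in U$ lies in $\langle U\setminus\{u\}\rangle$. The condition is clearly necessary, and when it holds, $\langle U'\rangle\cap U=U'$ for every $U'\subseteq U$.

The shattered sets of [4] consist of products of all but one of a list of primes. We replace some of the primes by matrices. Paley [8] showed that for each odd prime $q$ there is a matrix $C_q$ of order $q+1$, with entries in $\{-1,0,1\}$, such that $C_qC_q^T=qI$. Thus $|\det C_q|$ is a power of $q$. Modulo $q$ the row space of $C_q$ is contained in its own orthogonal complement, so its dimension is at most $(q+1)/2$.

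**Lemma 3.1.** *Let $p_1,\dots,p_s,q_1,\dots,q_t$ be distinct odd primes with $p_1\cdots p_s\le n$, and let $K=\prod_j(q_j+1)$. Then*

$$\mathrm{VCdim}(\mathcal L^k(n))\ge K\lfloor k/K\rfloor\,(s+t/2).$$

*Proof.* Attach a $K\times K$ matrix $T_p$ to each prime $p$ in the list. Put $T_{p_i}=p_iI$. Let $T_{q_j}$ be the Kronecker product of $t$ matrices, of orders $q_1+1,\dots,q_t+1$, in which the $j$th factor is $C_{q_j}$ and the others are identities. These matrices commute, and $|\det T_p|$ is a power of $p$. The space

$$V_p=\mathbf F_p^K/T_p\mathbf F_p^K$$

has dimension $K$ if $p$ is some $p_i$, and dimension at least $K/2$ if $p$ is some $q_j$.

Let $\hat T_p=\prod_{p'\ne p}T_{p'}$. This is a positive integer at most $n$ times a Kronecker product of $\{-1,0,1\}$-matrices, so its entries have absolute value at most $n$. It is invertible modulo $p$, so some set $U_p$ of its columns maps bijectively onto a basis of $V_p$. For $p'\ne p$, the matrix $\hat T_{p'}$ is $T_p$ times an integer matrix, so all of its columns map to zero in $V_p$.

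Hence the sets $U_p$ are disjoint. Moreover, passing to $V_p$ shows that no member of $U_p$ is an integer combination of the other members of $U=\bigcup_pU_p$. So $U$ is a shattered subset of $\mathbf Z^K$ of size at least $K(s+t/2)$. Copies of $U$ placed on $\lfloor k/K\rfloor$ disjoint blocks of coordinates together form a shattered set. □

**Theorem 3.2.** *As $R=n\sqrt k\to\infty$, uniformly in $k,n\ge1$,*

$$\mathrm{VCdim}(\mathcal L^k(n))=(1+o(1))\,\frac{k\ln R}{\ln\ln R}.$$

*Proof.* Write $\ell=\ln R$. For the lower bound let

$$y=4\ell,\qquad s=\lfloor \ln n/\ln y\rfloor,\qquad t=\max\{0,\lfloor\ln k/\ln y\rfloor-1\}.$$

Then $s+t\le y/(2\ln y)$. For large $R$, the prime number theorem therefore provides $s+t$ distinct odd primes not exceeding $y-1$. Any $s$ of them have product at most $n$. If $t=0$ then $K=1$, and otherwise $K\le y^t\le k/y$. In both cases $K\lfloor k/K\rfloor\ge k(1-1/y)$. Since $s+t/2\ge\ell/\ln y-2$, Lemma 3.1 gives the lower bound.

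The upper bound is essentially that of [1] and [3]; we only track the constant. We use the following consequence of [1, Theorem 1]. If an integer matrix with $r$ rows has an $r\times r$ minor of absolute value $\Delta>0$, then the lattice generated by its columns is already generated by at most $r+\sum_p\min\{r,v_p(\Delta)\}$ of them.

Let $U$ be a nonempty shattered subset of the box, of rank $r$. Project it onto $r$ coordinates so that the projection is injective on its span. No proper subset of the projected set generates the same lattice, and Hadamard's inequality gives $\Delta\le R^k$ for every $r\times r$ minor. Separating the primes at most $z=\ell/\ln^2\ell$ from the rest, we obtain

$$|U|\le k+kz+\frac{k\ell}{\ln z}=(1+o(1))\frac{k\ell}{\ln\ell}.\qquad\square$$

*Remark.* Shattered sets are the "integrally independent" sets of [3]. By [3, Proposition 3], Theorem 3.2 shows that the support bound in [3, Theorem 2] has the right order even for matrices with entries in $\{-1,0,1\}$.

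## 4. Lower bounds on learning $\mathcal L^k(n)$.

We first build a long chain of lattices from vectors with small entries. We then make every step of the chain cost a mistake, whichever label the learner predicts.

**Definition.** Vectors $z_1,\dots,z_t$ form a *doubling sequence* from a lattice $M$ to a lattice $M'$ if the lattices $M_i=M+\langle z_1,\dots,z_i\rangle$ satisfy $[M_i:M_{i-1}]=2$ for $1\le i\le t$, and $M_t=M'$.

Let $h(m)$ be the total number of ones in the binary expansions of $0,1,\dots,m-1$. Separating even from odd numbers gives

$$h(1)=0,\qquad h(m)=h(\lceil m/2\rceil)+h(\lfloor m/2\rfloor)+\lfloor m/2\rfloor\quad(m\ge2).\tag{1}$$

Hence $h(m)=\frac m2\log m$ when $m$ is a power of two. For all $m$, induction using (1) and the convexity of $x\log x$ gives

$$h(m)\ge\frac m2\log m-\frac{m-1}2.\tag{2}$$

The next lemma adapts Sylvester's construction of Hadamard matrices.

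**Lemma 4.1.** *For every $m\ge1$ there is a lattice $H_m\subseteq\mathbf Z^m$ such that:*

1. *$H_m$ has a basis $b_1,\dots,b_m$ in $\{-1,0,1\}^m$;*
2. *$H_m\supseteq2^{\lceil\log m\rceil}\mathbf Z^m$;*
3. *there is a doubling sequence from $H_m$ to $\mathbf Z^m$ consisting of $h(m)$ vectors in $\{-1,0,1\}^m$.*

*Proof.* Take $H_1=\mathbf Z$. For $m\ge2$ let $m'=\lceil m/2\rceil$ and $m''=\lfloor m/2\rfloor$. Place $H_{m'}$ and $H_{m''}$ on complementary sets of coordinates, with bases $u_1,\dots,u_{m'}$ and $w_1,\dots,w_{m''}$. Let $H_m$ have as its basis the vectors $u_i+w_i$ and $u_i-w_i$ for $i\le m''$, together with $u_{m'}$ if $m$ is odd. This gives part 1.

Part 2 holds because $H_m\supseteq2(H_{m'}\oplus H_{m''})$ and $\lceil\log m'\rceil=\lceil\log m\rceil-1$.

The vectors $w_1,\dots,w_{m''}$ form a doubling sequence from $H_m$ to $H_{m'}\oplus H_{m''}$. Append the doubling sequences of the two summands. By (1), the total length is $h(m)$. □

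The adversary's target will be the solution set of a single linear congruence; for learning problems of this kind see Chen and Homer [2]. As in the familiar adversary for parity functions, each trial fixes one more bit of the congruence. The additional issue here is to keep the instances inside the box.

**Lemma 4.2.** *Let $z_1,\dots,z_t$ be a doubling sequence from $M$ to $\mathbf Z^k$. Let $Q$ be a positive integer with $Q\mathbf Z^k\subseteq M$, and let $\chi_0:M\to\mathbf R/Q\mathbf Z$ be a homomorphism vanishing on $Q\mathbf Z^k$. Suppose that for every $i$ and every integer $\gamma$ there is a $w\in M$ with*

$$\chi_0(w)\equiv\gamma\pmod Q\qquad\text{and}\qquad z_i-w\in\{-n,\dots,n\}^k.$$

*Then $opt(\mathcal L^k(n))\ge t$.*

*Proof.* Before trial $i$ the adversary holds an extension $\chi_{i-1}$ of $\chi_0$ to $M_{i-1}$. Since $[M_i:M_{i-1}]=2$, this homomorphism has two extensions to $M_i$. They send $z_i$ to the two solutions, $\gamma$ and $\gamma+Q/2$, of $2\gamma=\chi_{i-1}(2z_i)$ in $\mathbf R/Q\mathbf Z$. Because $Q\gamma=\chi_0(Qz_i)=0$, the value $\gamma$ is an integer modulo $Q$.

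The adversary takes the corresponding $w$ and presents $z_i-w$. The two extensions map this instance to $0$ and to $Q/2$. If the learner predicts "−", the adversary chooses the first as $\chi_i$ and answers "+". Otherwise it chooses the second and answers "−". All $t$ predictions are wrong, and all the answers agree with the lattice $\ker\chi_t$. □

**Theorem 4.3.** *Let $k\ge2$, $n\ge1$, and $m=k-1-\lceil\log(k-1)\rceil$. Then*

$$opt(\mathcal L^k(n))\ge m+h(m)+(k-1)\lfloor\log n\rfloor.$$

*Proof.* Put $a=\lceil\log(k-1)\rceil$. Then $m\ge1$, $k=m+1+a$, and $a\ge\lceil\log m\rceil$. Let $N=2^{\lfloor\log n\rfloor}$ and $Q=2^{a+1}N$. Call the unit vectors $e_1,\dots,e_m,f_0,\dots,f_a$, and place $H_m$ on the first $m$ coordinates. Define

$$M=2NH_m\oplus\langle f_0,Nf_1,\dots,Nf_a\rangle.$$

Let $\chi_0$ vanish on $2NH_m$, and set $\chi_0(f_0)=1$ and $\chi_0(Nf_i)=2^iN$ for $1\le i\le a$.

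By Lemma 4.1, each $Qe_j$ lies in $2NH_m$. Each $Qf_i$ also lies in $M$ and is mapped to a multiple of $Q$. Thus $Q\mathbf Z^k\subseteq\ker\chi_0$.

A doubling sequence from $M$ to $\mathbf Z^k$ is obtained by listing:

1. the vectors $Nb_1,\dots,Nb_m$;
2. $N$ times the doubling sequence of Lemma 4.1;
3. the $\log N$ vectors $Nu/2,Nu/4,\dots,u$, for each of the $k-1$ unit vectors $u\ne f_0$.

Its length is $m+h(m)+(k-1)\log N$. Every member $z$ has $e_j$-coordinates in $[-N,N]$, has $f_0$-coordinate zero, and has its remaining coordinates in $[0,N]$.

Every integer $\gamma$ is congruent modulo $Q$ to a number $j+\sum_{i=1}^a\delta_i2^iN$ with $|j|\le N$ and $\delta_i\in\{0,1\}$. To see this, choose $j\equiv\gamma\pmod{2N}$ and expand $(\gamma-j)/(2N)$ in binary modulo $2^a$. The vector $w=jf_0+\sum_i\delta_iNf_i$ lies in $M$ and has $\chi_0(w)\equiv\gamma$. All coordinates of $z-w$ lie in $[-N,N]$, so Lemma 4.2 applies. □

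**Corollary 4.4.** *For all $k\ge2$ and $n\ge1$,*

$$opt(\mathcal L^k(n))\ge(k-1)\log R-k/2-(2+\log k)^2.$$

*If $k$ and $n$ are powers of two, then*

$$opt(\mathcal L^k(n))\ge k+(k-1)\log R-(2+\log k)^2.$$

*Proof.* We have $k-m\le2+\log k$, and a nonnegative integer below $k$ has at most $\log k$ binary ones. Therefore

$$m+h(m)\ge k+h(k)-(2+\log k)^2.$$

For powers of two, $h(k)+(k-1)\lfloor\log n\rfloor\ge(k-1)\log R$. In general, (2) loses at most $(k-1)/2$ from this estimate, and the floor loses at most $k-1$. □

*Remark.* Let $k$ and $n$ be powers of two and let the target be $\mathbf Z^k$. Present $n$ times the basis of $H_k$, then $n$ times its doubling sequence, and then $nu/2,\dots,u$ for every unit vector $u$. None of these $k+k\log R$ instances lies in the lattice generated by its predecessors. A learner that never makes a false positive, on any target, must therefore miss all of them. This is a version of the Hadamard example of [4, §5] in which every instance stays in the box.

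## 5. Mistake bounds.

Let $k\ge2$. For a lattice $L$, let $S(L)$ be the set of integer points in the real span of $L$, and put $G(L)=S(L)/L$. This is a finite abelian group. We write $\bar x$ for the class of $x\in S(L)$.

Every finite abelian group $G$ has a decomposition

$$G=Z_1\oplus Z_2\oplus\cdots,\qquad Z_l\text{ cyclic of order }d_l,\qquad d_{l+1}\mid d_l,\tag{3}$$

where $d_l=1$ for large $l$. The numbers $d_l$ depend only on $G$. Given such a decomposition, let $G^{(g)}=Z_1\oplus\dots\oplus Z_g$, with $G^{(0)}=0$.

**Algorithm B.** The algorithm keeps a lattice $L$, a decomposition (3) of $G=G(L)$, and three counters $\mu,g_2,g_3$. Initially $L=\{0\}$ and the counters are zero. Each instance $x$ is handled as follows.

1. *Prediction.* Predict "+" if $x\in L$. Also predict "+" if $x\in S(L)$, the order of $\bar x$ is a prime $p\in\{2,3\}$, and $\bar x\in G^{(g_p)}$. Otherwise predict "−". If the prediction is correct, change nothing.
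2. *False positive.* Decrease $g_p$ by one, where $p$ is the order of $\bar x$.
3. *False negative with $x\in S(L)$* (a *refinement step*). Replace $L$ by $L+\mathbf Zx$ and recompute the decomposition.
4. *False negative with $x\notin S(L)$* (a *rank step*). Replace $L$ by $L+\mathbf Zx$ and recompute the decomposition. Let $r$ be the new rank, and let $c_r$ be the new order of $G$ divided by its old order. If $r=1$, set $\theta=\|x\|$. *Mark* this step if
$$\theta>16,\qquad\mu<2,\qquad\text{and}\qquad(c_r\ge\theta\ \text{ or }\ r=k-1+\mu).$$
If the step is marked, increase each of $\mu,g_2,g_3$ by one.

The lattice $L$ is always contained in the target. A false positive therefore comes from the second prediction rule and requires $g_p\ge1$. So $0\le g_p\le\mu\le2$ at all times, and there are at most four false positives.

The analysis needs some elementary facts about groups and lattices. For a fixed prime $p$, put $\lambda_g(G)=v_p(d_1\cdots d_g)$, with $\lambda_0(G)=0$.

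**Lemma 5.1.** *Let $G$ be decomposed as in (3).*

1. *If a subgroup $K$ of $G$ is generated by $g$ elements, then $v_p(|K|)\le\lambda_g(G)$.*
2. *If $G$ is a subgroup of an abelian group $G'$ and $G'/G$ is cyclic of order $c$, then $\lambda_g(G')\ge\lambda_g(G)$ and $\lambda_{g+1}(G')\ge\lambda_g(G)+v_p(c)$.*
3. *For $y\in G$, $\lambda_g(G/\langle y\rangle)\ge\lambda_g(G)-v_p(|G^{(g)}\cap\langle y\rangle|)$.*
4. *Let $y\in G^{(g)}$ have order $p$. If $\phi$ is a homomorphism from $G$ to a finite abelian group $H$ and $\phi(y)\ne0$, then $v_p(d_g)\le v_p(|H|)$.*

*Proof.* For part 1, let $K[p]$ denote the subgroup of elements of $K$ annihilated by $p$. Then $v_p(|K|)=\sum_{s\ge0}\dim_{\mathbf F_p}(p^sK)[p]$. The term with index $s$ is at most $g$. It is also at most $\dim(p^sG)[p]$, which is the number of $l$ with $v_p(d_l)>s$. Since $v_p(d_l)$ is nonincreasing in $l$, the term is at most the number of such $l$ with $l\le g$. Summing over $s$ proves part 1.

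For part 2, apply part 1 in $G'$, first to $G^{(g)}$ and then to $K=G^{(g)}+\langle y\rangle$, where $y$ generates $G'$ modulo $G$. We have $|K|=c\,|K\cap G|$, which is a multiple of $c\,|G^{(g)}|$.

For part 3, apply part 1 to the image of $G^{(g)}$ in $G/\langle y\rangle$.

For part 4, we may assume $s=v_p(d_g)\ge1$. Each of $Z_1,\dots,Z_g$ is cyclic of order divisible by $p^s$, so $y=p^{s-1}z$ for some $z\in G$. Then $p^s\phi(z)=0$ and $p^{s-1}\phi(z)\ne0$. Thus $H$ has an element of order $p^s$. □

**Lemma 5.2.** *A refinement step replaces $G$ by $G/\langle\bar x\rangle$. In the $j$th rank step, the old group embeds in the new one with cyclic quotient of order $c_j$. If $x_1,\dots,x_r$ are the instances of the first $r$ rank steps, then*

$$c_1\cdots c_r\le\|x_1\|\cdots\|x_r\|.$$

*Proof.* The first statement holds because a refinement step leaves $S(L)$ unchanged. For the same reason, after $j$ rank steps $S(L)$ equals $S_j=S(\langle x_1,\dots,x_j\rangle)$.

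In the $j$th rank step, $(L+\mathbf Zx_j)\cap S_{j-1}=L$. So the natural map from the old group to the new one is injective, with cokernel $S_j/(S_{j-1}+\mathbf Zx_j)$. The group $S_j/S_{j-1}$ is finitely generated and torsion-free of rank one, so this cokernel is cyclic. In particular, $c_j=[S_j:S_{j-1}+\mathbf Zx_j]$.

The same computation applies to the lattices $\langle x_1,\dots,x_j\rangle$ and gives

$$c_1\cdots c_r=[S_r:\langle x_1,\dots,x_r\rangle].$$

This index is the ratio of the $r$-dimensional volumes of fundamental parallelepipeds of the two lattices. The volume for $\langle x_1,\dots,x_r\rangle$ is at most $\prod_j\|x_j\|$. The volume for $S_r$ is at least one, because its square is the determinant of a nonsingular integer Gram matrix. □

Now fix a finite run of the algorithm. Let $L^*$ be the final lattice, $r$ its rank, $G^*=G(L^*)$, and $D=c_1\cdots c_r$. The *index* of a refinement step is the order of $\bar x$. Call the step *small* if its index is 2 or 3, and *large* otherwise. Let $\alpha$ and $\beta$ be the products of the indices of the small and the large steps, respectively. Following the order of $G$ through the run gives

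$$D=\alpha\beta\,|G^*|.\tag{4}$$

The next lemma is the source of the saving.

**Lemma 5.3.** *If two rank steps $i<j$ are marked, then $c_ic_j$ divides $\beta\,|G^*|^2$.*

*Proof.* We compare the exponents of each prime $p$. If $p\ge5$, then $p\nmid\alpha$, and (4) gives $v_p(c_ic_j)\le v_p(D)=v_p(\beta|G^*|)$.

Let $p\in\{2,3\}$ and $F=v_p(|G^*|)$. At any moment of the run, let $\beta'$ be the product of the indices of the large steps so far, and let $c'$ be the product of the numbers $c_l$ over the marked steps so far. We claim that after every trial

$$v_p(\beta')+\lambda_{g_p}(G)+(\mu-g_p)F\ \ge\ v_p(c').\tag{5}$$

Initially both sides are zero. There are five kinds of mistake to check.

*An unmarked rank step.* Only $G$ changes, and $\lambda_{g_p}(G)$ does not decrease, by Lemma 5.2 and part 2 of Lemma 5.1.

*A marked rank step, say the $l$th rank step.* The right side grows by $v_p(c_l)$. The difference $\mu-g_p$ is unchanged. Since $g_p$ grows by one, the same two lemmas show that $\lambda_{g_p}(G)$ grows by at least $v_p(c_l)$.

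*A large step of index $q$.* The term $v_p(\beta')$ grows by $v_p(q)$. By part 3 of Lemma 5.1, $\lambda_{g_p}(G)$ falls by at most $v_p(q)$.

*A small step of index $q$.* If $q\ne p$, then $p$ does not divide $|\langle\bar x\rangle|$. If $q=p$, then $\bar x\notin G^{(g_p)}$, since the algorithm predicted "−". As $p$ is prime, this gives $G^{(g_p)}\cap\langle\bar x\rangle=0$. In both cases part 3 of Lemma 5.1 shows that $\lambda_{g_p}(G)$ does not decrease.

*A false positive.* Nothing in (5) changes unless $\bar x$ has order $p$. In that case $\bar x\in G^{(g)}$, where $g$ is the value of $g_p$ before the update. The inclusions $L\subseteq L^*$ and $S(L)\subseteq S(L^*)$ induce a homomorphism $G\to G^*$. It does not annihilate $\bar x$, because $x$ is a negative instance and $L^*$ lies in the target. Part 4 of Lemma 5.1 gives $v_p(d_g)\le F$. Decreasing $g_p$ lowers $\lambda_{g_p}(G)$ by $v_p(d_g)$ and raises $(\mu-g_p)F$ by $F$, so the left side does not decrease.

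This proves (5). At the end of the run $\mu=2$ and $\lambda_{g_p}(G^*)\le g_pF$. Hence $v_p(\beta)+2F\ge v_p(c_ic_j)$. □

**Theorem 5.4.** *Let $k\ge2$ and $\rho\ge1$. For any target lattice in $\mathbf Z^k$ and any sequence of instances of Euclidean norm at most $\rho$, Algorithm B makes at most*

$$k+\big\lfloor(k-1)\log\rho+\min\{4,\log\rho\}\big\rfloor$$

*mistakes. In particular, this holds for $\mathcal L^k(n)$ with $\rho=n\sqrt k$.*

*Proof.* It suffices to consider a finite run. If it has no rank step, it has no mistakes. Otherwise $\theta\le\rho$, and Lemma 5.2 gives $D\le\theta\rho^{\,r-1}$. There are $r\le k$ rank steps. Let $t$ be the number of refinement steps. By (4), $t\le\log D$.

If $\theta\le16$, no step is marked and there are no false positives. The number of mistakes is then at most $k+(k-1)\log\rho+\log\theta$, and $\log\theta\le\min\{4,\log\rho\}$.

Suppose $\theta>16$. Then $\min\{4,\log\rho\}=4$, and there are at most four false positives. It remains to prove $t\le(k-1)\log\rho$. For $r<k$ this follows from $t\le\log D$, so let $r=k$.

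The marking rule ensures a first mark no later than rank step $k-1$, and a second no later than rank step $k$. Let the marked steps be $i<j$. Small steps have index at least two and large steps have index at least four. By (4) and Lemma 5.3,

$$t\le\log\alpha+\tfrac12\log\beta=\log D-\tfrac12\log\big(\beta|G^*|^2\big)\le\log\frac{D}{\sqrt{c_ic_j}}.\tag{6}$$

If $j<k$, then $i<k-1$, so neither step was marked through the clause $r=k-1+\mu$. Hence $c_i,c_j\ge\theta$, and $D/\sqrt{c_ic_j}\le D/\theta\le\rho^{\,k-1}$.

If $j=k$, then all $k-2$ unmarked rank steps took place while $\mu<2$. Each of them therefore has $c_l<\theta\le\rho$, and

$$\frac{D^2}{c_ic_j}=D\prod_{l\ne i,j}c_l\le\rho^{\,k}\rho^{\,k-2}=\rho^{\,2(k-1)}.$$

In both cases (6) gives $t\le(k-1)\log\rho$. □

Theorem 5.4 and Corollary 4.4 together determine the optimal mistake bound.

**Corollary 5.5.** *For all $k\ge2$ and $n\ge1$,*

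$$opt(\mathcal L^k(n))=(k-1)\log(n\sqrt k)+O(k).$$

*If $k$ and $n$ are powers of two, then*

$$-(2+\log k)^2\ \le\ opt(\mathcal L^k(n))-k-(k-1)\log(n\sqrt k)\ \le\ 4.$$

*Remark.* By Theorem 3.2, for $k\ge2$ the ratio of $opt(\mathcal L^k(n))$ to the VC dimension is $(1+o(1))(1-1/k)\log\log R$ as $R\to\infty$. The $\log\log n$ factor in [4] thus reflects a real difference between the two parameters.

## 6. Applications of Algorithm B.

The reductions in [4, §§6.3–6.5] can use Algorithm B in place of the closure algorithm. We continue to assume $k\ge2$.

**6.1. Cosets of lattices.** Predict "−" until a positive instance $x_0$ appears, and from then on give $x-x_0$ to Algorithm B. These differences have norm at most $2R$. Cosets restricted to the box are therefore learned with at most

$$2k+4+\lfloor(k-1)\log R\rfloor$$

mistakes, compared with $2k+1+\lfloor k\log R\rfloor$ in [4]. Every lattice is a coset, so by Corollary 4.4 the new bound is optimal up to $O(k)$.

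**6.2. Abelian groups and commutative languages.** Two further problems are shown in [4] to become coset problems when a word is replaced by its vector of letter counts, with inverse letters counted negatively. One is the on-line word problem for abelian groups on $k$ generators. The other is learning a commutative language over $k$ letters that is accepted by a DFA with a single final state from which the start state is reachable [4, Theorem 6.4].

A word of length at most $n$ has a count vector of Euclidean norm at most $n$. Both problems can therefore be solved efficiently with at most $2k+4+\lfloor(k-1)\log n\rfloor$ mistakes.

## 7. Conclusions.

For $k\ge2$, the optimal mistake bound for integer lattices is $(k-1)\log(n\sqrt k)+O(k)$. An efficient algorithm attains this while making at most four false positives. The VC dimension is asymptotic to $k\ln(n\sqrt k)/\ln\ln(n\sqrt k)$.

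The term linear in $k$ in the optimal mistake bound has been identified here when $k$ and $n$ are powers of two. Its value for general $k$ and $n$ remains open.

## 8. Appendix: An implementation of Algorithm B.

The Smith normal form of an integer matrix, together with unimodular matrices that produce it, can be computed in time polynomial in the bit length of the input. This is due to Kannan and Bachem [6]; see [9] for matrices of arbitrary shape and rank.

**Theorem 8.1.** *On $\mathcal L^k(n)$, Algorithm B can be implemented with storage and update time polynomial in $k$ and $\log(2n)$. Each prediction takes $O(k^2)$ arithmetic operations on integers of polynomial length.*

*Proof.* Store the false negatives as the columns of a matrix $Y$. By Theorem 5.4 it has $O(k\log(2R))$ columns, and its entries have absolute value at most $n$. Whenever a column is added, compute the Smith normal form of $Y$ afresh. After reordering coordinates, this gives a unimodular matrix $P$ with

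$$PL=d_1\mathbf Z\oplus\dots\oplus d_r\mathbf Z\oplus\{0\}^{k-r},\qquad d_{l+1}\mid d_l.$$

The first $r$ coordinates then give a decomposition (3) of $G(L)$.

To predict on $x$, compute $y=Px$. The prediction is "+" exactly when $y_l=0$ for all $l>r$ and, for at least one $p\in\{2,3\}$,

$$d_l\mid py_l\quad(1\le l\le g_p),\qquad d_l\mid y_l\quad(g_p<l\le r).$$

The number $c_r$ is the ratio of two successive values of $|G|=\prod_ld_l$. The comparisons involving $\theta$ are made with the integer $\theta^2$. Apart from $\theta^2$ and the three counters, everything stored is computed from $Y$ in polynomial time, so the lengths of the numbers remain polynomial. □
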